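\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\gd}{\delta}
\newcommand{\go}{\omega}
\newcommand{\gs}{\sigma}
\newcommand{\gt}{\tau}
\newcommand{\im}{\mathrm i}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Noncomputable optimal quantizers on a Sierpi\'nski carpet]{Noncomputable optimal quantizers for nonuniform distributions on a Sierpi\'nski carpet}
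\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For several self-similar distributions, the optimal sets of $n$-means are given by a closed formula or an induction formula. We show that no such formula can exist in general. We construct a Sierpi\'nski carpet, with equal similarity ratios $1/N$ and disjoint basic squares, and a self-similar distribution on it with rational weights, such that for $n=3$ and for all sufficiently large $n$ every optimal set of $n$-means contains noncomputable points. As the rational weights on this one carpet vary, the collection of optimal sets of three-means realizes every nonempty effectively closed subset of $\{0,1\}^{\N}$, and it is undecidable whether a fixed set of three rational points is optimal. All the weights used are at least $1/(50N)$. In contrast, if all the weights are rational and greater than $1/N$, as they are for the uniform distribution on the same carpet, then for every $n$ the optimal sets are finite in number, are rational, and can be listed by an algorithm.
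\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to represent it by finitely many points, losing as little as possible. For the history and the mathematical theory of the problem, see \cite{GN, GL2}. Let $P$ be a compactly supported Borel probability measure on $\R^2$, and let $\|\cdot\|$ be the Euclidean norm. The \emph{distortion error} of a finite set $\ga\subset\R^2$ and the $n$th \emph{quantization error} are
\[
V(P;\ga)=\int\min_{a\in\ga}\|x-a\|^2\,dP(x),\qquad V_n=V_n(P)=\inf\{V(P;\ga):1\le\card(\ga)\le n\}.
\]
A set attaining the infimum is an \emph{optimal set of $n$-means}, and $\CC_n(P)$ denotes the collection of these sets. The \emph{Voronoi region} $M(a|\ga)$ of $a\in\ga$ consists of the points $x$ with $\|x-a\|=\dist(x,\ga)$. We use the following standard facts (see \cite[Section~4]{GL2}).

\begin{prop}\label{basic}
Suppose that the support of $P$ is compact and infinite. Then $\CC_n(P)$ is nonempty and each $\ga\in\CC_n(P)$ has exactly $n$ points, so that $V_{n+1}<V_n$. The Voronoi regions of $\ga$ have positive measure, any two of them meet in a null set, and each $a\in\ga$ is the centroid of $P$ on $M(a|\ga)$.
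\end{prop}

Let $N\ge2$ be an integer, and let $I\subset\{0,\dots,N-1\}^2$ have at least two elements. The limit set $K$ of the similarity mappings $S_i(x)=(x+i)/N$, $i\in I$, is called a \emph{Sierpi\'nski carpet}. For each vector $p=(p_i)_{i\in I}$ of positive \emph{weights} with sum one, there is a unique probability measure $P_p$ with $P_p=\sum_ip_i\,P_p\circ S_i^{-1}$, and its support is $K$ (see \cite{Hu}). It is called \emph{uniform} if the weights are equal.

Graf and Luschgy found the optimal sets of $n$-means of the classical Cantor distribution for all $n$ (see \cite{GL1}). Their result was followed by an induction formula for a nonuniform Cantor distribution \cite{R1}, a closed formula for uniform distributions on Cantor dusts \cite{CR}, and work on other examples and algorithms \cite{DR, PR}. M.~K.~Roychowdhury studied the weights $(\frac18,\frac18,\frac38,\frac38)$ on the four-corner carpet with $N=3$ (see \cite{R2}). He proposed an induction formula, and conjectured that for this distribution, as opposed to the uniform one, there is no closed formula. Behind these papers lies a general question: can the optimal sets of a self-similar distribution with rational data always be determined, by a formula of any kind?

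In this paper we show that they cannot, and that a change of weights alone can make the difference. A point is \emph{computable} if some algorithm, given $k$, returns a rational point within $2^{-k}$ of it. Any closed formula or induction formula that can be evaluated to prescribed accuracy produces computable points. We construct one carpet, with pairwise disjoint basic squares and with $\card(I)<N$, for which the following hold.

\begin{enumerate}
\item There is a rational $p$ such that, for $n=3$ and for all sufficiently large $n$, every optimal set of $n$-means for $P_p$ contains noncomputable points. These make up at least a fixed positive proportion of the set (Theorem~\ref{large}).
\item Every nonempty effectively closed subset of $\{0,1\}^{\N}$ is computably homeomorphic to $\CC_3(P_p)$ for some rational $p$ (Theorem~\ref{three}).
\item There is a set of three rational points such that no algorithm can decide, given a rational $p$, whether this set is optimal for $P_p$ (Theorem~\ref{three}).
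\item For the uniform distribution and every $n$, the optimal sets of $n$-means are finite in number, are rational, and can be listed by an algorithm (Theorem~\ref{tame}).
\end{enumerate}

We prove (4) for every carpet and every rational $p$ with $\min_ip_i>1/N$, while (1)--(3) use only vectors with $\min_ip_i\ge1/(50N)$. So the bound $1/N$ is sharp up to a factor of $50$. Our $N$ is large, and we do not decide the conjecture of \cite{R2} for the particular distribution considered there.

Let us mention the closest results on computability that we know. Specker constructed a computable function on an interval with no computable maximum point \cite{S}, and Myers a finite set of tiles all of whose tilings are noncomputable \cite{M}. The nonexistence of algorithms for finding optimizers in several problems of information theory is shown in \cite{LBK, HB}. For finite sets of rational data, finding optimal sets of $n$-means is NP-hard \cite{DF}, but it is a finite search. Dube \cite{D} and Jolivet and Kari \cite{JK} obtained undecidable properties of self-affine and graph-directed self-affine sets from Post's correspondence problem \cite{P}. Their encodings use mappings that contract the two coordinates at different rates, whereas all our mappings are homotheties with the same ratio.

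Our proof starts from a distribution that has a whole interval of optimal sets of three-means. We build a self-similar distribution that lies below it in the convex order, in such a way that their potential functions touch exactly on a prescribed Cantor set. The computation is carried by the overlaps of the basic squares in an oblique projection. Several familiar devices are used: potential functions and their tangents \cite{CW}, the description of overlaps by products of matrices \cite{DL}, the conversion of signed matrices into stochastic ones \cite{T}, and the comparison of two words through a squared difference, as in the theory of probabilistic automata \cite{BC}.

\section{Preliminaries}

In this section we fix the notation and solve the three-means problem for an auxiliary distribution. Write $r=1/N$. Let $I^*$ be the set of finite words over $I$, including the empty word. For $\gs=\gs_1\cdots\gs_k\in I^*$ put $|\gs|=k$ and
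\[
S_\gs=S_{\gs_1}\circ\dots\circ S_{\gs_k},\quad J_\gs=S_\gs([0,1]^2),\quad K_\gs=S_\gs(K),\quad p_\gs=p_{\gs_1}\cdots p_{\gs_k}.
\]
The sets $J_\gs$ with $|\gs|=k$ are the \emph{basic squares} of level $k$, and $P_p=\sum_{|\gs|=k}p_\gs\,P_p\circ S_\gs^{-1}$.

\begin{lemma}\label{coupling}
If the random vectors $X$ and $X'$ have distributions $P$ and $P'$, then
\[
\big|V_n(P)^{1/2}-V_n(P')^{1/2}\big|\le\big(E\|X-X'\|^2\big)^{1/2}.
\]
Consequently, given $N$, $I$, $n$ and a rational $p$, one can compute $V_n(P_p)$ to any accuracy.
\end{lemma}

\begin{proof}
The function $\dist(\cdot,\ga)$ is $1$-Lipschitz, so the inequality follows from the triangle inequality in $L^2$. Apply it to $P_p$ and the measure with masses $p_\gs$ at the points $S_\gs(0)$, $|\gs|=k$. The right side is at most $\sqrt2\,r^k$ for the natural coupling. The quantization error of the second measure is found by trying all partitions of its atoms.
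\end{proof}

\begin{note}\label{kleene}
Let $\pi$ be a program that prints a finite or infinite list of binary words. Let $\KK_\pi$ be the set of all sequences in $\{0,1\}^{\N}$ that have no prefix in this list. The sets $\KK_\pi$ are called \emph{effectively closed}. Since the halting problem is undecidable, no algorithm decides whether $\pi$ ever prints a word.

There is a nonempty effectively closed set with no computable element (Kleene \cite{K}). One example is the set of all $b\in\{0,1\}^{\N}$ such that, for each $j$, the $j$th program on input $j$ does not halt with output $b_j$.
\end{note}

It is convenient to replace the distortion error by
\[
G(P;\ga):=\int\|x\|^2\,dP-V(P;\ga)=\int\max_{a\in\ga}\big(2\langle x,a\rangle-\|a\|^2\big)\,dP(x).
\]
Optimal sets maximize $G$, and the last integrand is a convex function of $x$.

Let $\mu_0$ be the uniform distribution on $[-9,-1]\cup[1,9]$, which has density $\frac1{16}$ there. For $h\ge0$, let $Q_h$ be the product of $\mu_0$ and the uniform distribution on $\{-h,h\}$. Put
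\[
\gb(t)=\Big\{\big(-6+\tfrac t2,\,0\big),\ \big(\tfrac{3t}2,\,0\big),\ \big(6+\tfrac t2,\,0\big)\Big\},\qquad |t|\le2.
\]
The Voronoi regions of $\gb(t)$ are separated by the lines $x_1=-3+t$ and $x_1=3+t$.

\begin{lemma}\label{reference}
For all sufficiently small $h\ge0$, we have $\CC_3(Q_h)=\{\gb(t):|t|\le2\}$ and $G(Q_h;\gb(t))=27$.
\end{lemma}

\begin{proof}
First let $h=0$. By Proposition~\ref{basic}, it suffices to consider sets on the horizontal axis, with abscissas $-9\le a<b<c\le9$. Let $\rho(x)$ be the distance from $x$ to $\{a,b,c\}$. By convexity of the cube,
\begin{align*}
\int_{-9}^9\rho^2\,dx&=\frac13\Big((a+9)^3+2\big(\tfrac{b-a}2\big)^3+2\big(\tfrac{c-b}2\big)^3+(9-c)^3\Big)\\
&\ge\frac{(9+b)^3+(9-b)^3}{27}=54+2b^2,
\end{align*}
with equality if and only if $a=-6+\frac b3$ and $c=6+\frac b3$. Also
\[
\int_{-1}^1\rho^2\,dx\le\int_{-1}^1(x-b)^2\,dx=\frac23+2b^2,
\]
with equality if and only if $\frac{a+b}2\le-1$ and $\frac{b+c}2\ge1$. Subtracting, we see that the distortion error is at least $\frac1{16}(54-\frac23)=\frac{10}3$, with equality exactly for the sets $\gb(t)$, $|t|\le2$. The second moment of $\mu_0$ is $\frac{91}3$, so $G(Q_0;\gb(t))=27$.

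As $h\to0$, the optimal triples for $Q_h$ stay bounded, and each of their limit points is optimal for $Q_0$. So, for small $h$, every optimal set $\{(a_j,b_j):1\le j\le3\}$ for $Q_h$ is close to some $\gb(t)$. The points of $\gb(t)$ are at least $4$ apart, and its regions have mass at least $\frac14$. We may therefore assume that $h\le1$, that $|a_i-a_j|\ge3$ for $i\ne j$, and that the Voronoi regions $M_j$ have masses $m_j\ge\frac15$.

Put $b_*=\max_j|b_j|$ and $M_j^\pm=\{x:(x,\pm h)\in M_j\}$. The centroid condition gives
\[
m_jb_j=\tfrac h2\big(\mu_0(M_j^+)-\mu_0(M_j^-)\big).
\]
The bisector of the $i$th and $j$th points meets the lines $x_2=\pm h$ at abscissas that differ by $2h|b_i-b_j|/|a_i-a_j|\le4hb_*/3$. Each $M_j$ is determined by two bisectors, so $|\mu_0(M_j^+)-\mu_0(M_j^-)|\le hb_*/6$. Hence $b_*/5\le h^2b_*/12$, which forces $b_*=0$. For sets $\ga$ on the horizontal axis we have $G(Q_h;\ga)=G(Q_0;\ga)$, and the lemma follows.
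\end{proof}

From now on, $h\in(0,\frac1{10}]$ is a fixed number for which Lemma~\ref{reference} holds.

\begin{note}\label{potential}
The \emph{potential} of a compactly supported probability measure $\mu$ on $\R$ is $U_\mu(y)=\int|y-x|\,d\mu(x)$. It is convex and $1$-Lipschitz, and $U_\mu''=2\mu$ in the sense of distributions. If $\mu$ has mean zero, then $U_\mu(y)=|y|$ outside the convex hull of the support. Conversely, a convex piecewise linear function $F$ that equals $|y|$ for large $|y|$ is the potential of $F''/2$, which is a finitely supported probability measure with mean zero.

Write $U_0=U_{\mu_0}$, and let $T_x$ be the affine function tangent to $U_0$ at $x$. The function $U_0$ is piecewise quadratic with rational coefficients. Its second derivative is $\frac18$ on the support of $\mu_0$ and zero elsewhere. So, for $x$ in the interior of the support,
\begin{equation}\label{parabola}
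T_x(y)\le U_0(y)\le T_x(y)+\tfrac1{16}(y-x)^2 .
\end{equation}
The first inequality is strict for $y\ne x$. The second is an equality exactly when $y$ lies in the same component of the support as $x$.
\end{note}

\begin{lemma}\label{domination}
Let $X=(X_1,X_2)$ be a bounded random vector with distribution $P$, such that $E(X_1)=0$, $E(X_2\mid X_1)=0$ and $|X_2|\le h$. Let $U$ be the potential of the distribution of $X_1$, and put $\Delta=U_0-U$. Then
\begin{equation}\label{gain}
G(P;\gb(t))=27-(6+t)\Delta(-3+t)-(6-t)\Delta(3+t)\qquad(|t|\le2).
\end{equation}
If $\Delta\ge0$ on $\R$, then $G(P;\ga)\le27$ for every set $\ga$ of at most three points, and equality implies that $\ga=\gb(t)$ for some $|t|\le2$.
\end{lemma}

\begin{proof}
For $\ga=\gb(t)$, the integrand in $G$ is an affine function of $x_1$ plus
\[
(6+t)\,|x_1-(-3+t)|+(6-t)\,|x_1-(3+t)|.
\]
Comparing $P$ with $Q_h$ gives \eqref{gain}.

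For general $\ga$, let $\psi$ be the integrand in $G$. By convexity,
\[
\psi(X)\le\frac{h+X_2}{2h}\,\psi(X_1,h)+\frac{h-X_2}{2h}\,\psi(X_1,-h).
\]
So $E\psi(X)\le E\bar\psi(X_1)$, where $\bar\psi(x)=\frac12(\psi(x,h)+\psi(x,-h))$. The function $\bar\psi$ is convex and piecewise linear. It is therefore an affine function plus a nonnegative combination of functions $|x-y|$. If $\Delta\ge0$, this gives $G(P;\ga)\le\int\bar\psi\,d\mu_0=G(Q_h;\ga)$, and Lemma~\ref{reference} completes the proof.
\end{proof}

\section{Optimal sets of three-means}

In this section we construct the carpet and determine the optimal sets of three-means for a family of distributions on it. Let $q\ge2$, $\Sigma=\{0,\dots,q-1\}$ and $\Omega=\Sigma^{\N}$. For $d\in\Sigma$ and $\go\in\Omega$, let $d\go$ be their concatenation.

\begin{defi}
Functions $f_0,f_1,\dots,f_{11}:\Omega\to[-r^3,r^3]$ form an \emph{admissible system} if
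\begin{equation}\label{system}
f_i(d\go)=c_{i,d}+\sum_{j=1}^{11}m_{i,d,j}\,f_j(\go)\qquad(0\le i\le11,\ d\in\Sigma,\ \go\in\Omega),
\end{equation}
where the coefficients are rational and $|m_{i,d,j}|\le r^3$.
\end{defi}

The following proposition is the main step. The carpet in it depends only on $q$, and the system enters only through the weights.

\begin{prop}\label{realize}
Let $q\ge2$. There exist an integer $N>\max\{400,2q\}$, a carpet with $\card(I)<N$ and pairwise disjoint squares $J_i$, a similarity $\varphi$ of the plane with rational coefficients, and a rational $\gd>0$, for which the following holds. The numbers
\[
t(\go):=\gd\sum_{k\ge1}\go_kr^{k-1}\qquad(\go\in\Omega)
\]
lie in $[0,1]$. From the coefficients of any admissible system one can compute a rational probability vector $p$, with all $p_i\ge r/50$, such that the image $P$ of $P_p$ under $\varphi^{-1}$ has the following properties.

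$(i)$ $G(P;\gb(t(\go)))=27-12f_0(\go)$ for all $\go\in\Omega$.

$(ii)$ If $f_0\ge0$ and $f_0$ has a zero, then $\CC_3(P)=\{\gb(t(\go)):f_0(\go)=0\}$.

$(iii)$ The set $\varphi^{-1}(K)$ lies in the disc $\|x\|\le9$, and the sets $\varphi^{-1}(K_i)$ are more than $20\sqrt r$ apart. Moreover, $V_2(P)>4$, $V_3(P)<\frac12$, and $1<p_i/p_j<2$ for some $i,j\in I$.
\end{prop}

\begin{proof}
Fix $\gd=5^{-k_0}$ with $50q\gd\le10^{-3}$. We take $N$ odd and large. The symbols $O(\cdot)$ and $o(1)$ refer to $N\to\infty$ with $q$ and $\gd$ fixed, and are uniform over all admissible systems.

\smallskip
\emph{Step 1: a stochastic form of the system.} Put
\[
\xi_{-1}=-3,\qquad\xi_0=3,\qquad\xi_j=3+2(j+1)q\gd\quad(1\le j\le22).
\]
Call the numbers $\xi_i+d\gd$, for $-1\le i\le22$ and $d\in\Sigma$, the \emph{nodes}. They are distinct elements of $\gd\Z$, each within $10^{-3}$ of $-3$ or of $3$. Define
\[
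v_{-1}=v_0=f_0,\qquad v_j=2r^3+f_j,\qquad v_{j+11}=2r^3-f_j\qquad(1\le j\le11).
\]
Then $|v_i|\le3r^3$ for all $i$, and $v_j>0$ for $j\ge1$.

Let $x=\xi_i+d\gd$ be a node. By \eqref{system}, $v_i(d\go)$ is a rational constant plus $\sum_{j=1}^{11}m_jf_j(\go)$, with rational $|m_j|\le r^3$. Put
\[
A_{x,j}=\frac1{22}+\frac{m_j}{2r^2},\qquad A_{x,j+11}=\frac1{22}-\frac{m_j}{2r^2}\qquad(1\le j\le11).
\]
These $22$ numbers have sum one, and each is $\frac1{22}+O(r)$. For a suitable rational $b_x$,
\begin{equation}\label{stochastic}
v_i(d\go)=r^2\Big(\sum_{j=1}^{22}A_{x,j}\,v_j(\go)+b_x\Big)\qquad(\go\in\Omega).
\end{equation}
The bound on the functions $v_i$ shows that $b_x=O(r)$.

\smallskip
\emph{Step 2: a finitely supported measure on the line.} Let
\[
W(y)=\max\Big\{|y|,\ \max_{x\text{ a node}}T_x(y)\Big\}.
\]
Then $W\le U_0$, with equality exactly at the nodes and for $|y|\ge9$. We have $T_{\pm9}(y)=\pm y$, and $T_{x'}(y)-T_x(y)=2\int_x^{x'}(y-z)\,d\mu_0(z)$ for $x<x'$. So the measure $\nu_0=W''/2$ is obtained by cutting $[-9,9]$ at the nodes and moving the $\mu_0$-mass of each piece to its centroid. In particular, the corners of $W$ lie in $(-7,7)$ and are at distance at least $\gd/2$ from the nodes. At each corner exactly two of the affine functions defining $W$ attain the maximum, and their slopes differ.

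We now perturb the tangents. For a node $x$, define $u_x:\R\to\R$ by
\begin{equation}\label{local}
u_x(x+rt)=T_x(x+rt)+r^2\Big(\sum_{j=1}^{22}A_{x,j}\big(|\xi_j+t|-T_{\xi_j}(\xi_j+t)\big)-b_x\Big).
\end{equation}
This function is convex and piecewise linear, with rational coefficients. Its corners are the points $x-r\xi_j$, where its slope jumps by $2rA_{x,j}$. Its slopes differ from the slope of $T_x$ by at most $2r$, and $u_x(x)=T_x(x)+O(r^2)$. Let
\[
F(y)=\max\Big\{|y|,\ \max_{x\text{ a node}}u_x(y)\Big\}.
\]
For large $N$ we have $F(y)=|y|$ for $|y|\ge7$, $F=W+O(r)$ uniformly, and $F=u_x$ on $[x-\gd/3,x+\gd/3]$ for each node $x$. Near a corner of $W$, the function $F$ is the maximum of two affine functions, whose coefficients are within $O(r)$ of those of the two functions meeting there in $W$. So the probability measure $F''/2$ has exactly the following atoms:
\begin{itemize}
\item an atom of mass $rA_{x,j}$ at $x-r\xi_j\in\gd r\Z$, for each node $x$ and $1\le j\le22$;
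\item an atom of mass $\nu_0(\{z\})+O(r)$ at a point $z+O(r)$, for each atom $z$ of $\nu_0$.
\end{itemize}

For each atom $z$ of $\nu_0$, choose points $z^\pm\in\gd r\Z$ within $r$ of $z\pm\sqrt r$, independently of the system. Replace the corresponding atom of $F''/2$ by two atoms at $z^-$ and $z^+$, keeping the mass and the centroid. Each receives the fraction $\frac12+o(1)$ of the mass. The potential changes only on $[z^-,z^+]$, and only by $o(1)$.

Call the resulting measure $\nu$. It has mean zero and rational masses. Its atoms $z_1,\dots,z_m$ lie in $\gd r\Z\cap(-7,7)$. Their positions do not depend on the system, and their number $m$ does not depend on $N$. Moreover,
\begin{equation}\label{nu}
U_\nu=W+o(1)\ \text{ uniformly},\qquad U_\nu=u_x\ \text{ on }[x-\gd/3,x+\gd/3]\text{ for each node }x.
\end{equation}

\smallskip
\emph{Step 3: the carpet.} Identify $\R^2$ with $\mathbb C$, and write $(3+4\im)^{k_0+2}=a+b\im$. Since $(3+4\im)^2\equiv3+4\im\pmod5$, the integer $a$ is not divisible by $5$. As $a^2+b^2$ is a power of $5$, the integers $a$ and $b$ are coprime. Put $\lambda=\gd(a+b\im)$, so that $|\lambda|=25$, and let $\Lambda=r\lambda\Z[\im]$. The set of abscissas of this lattice is $\gd r\Z$, and the lattice contains the vertical vector $\im\gd r(a^2+b^2)$, which has length $O(r)$. Hence, for $1\le l\le m$, we can choose two points
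\[
(z_l,y_l^+),\ (z_l,y_l^-)\in\Lambda\quad\text{with}\quad y_l^\pm=\pm\frac{hl}{2m}+O(r),
\]
independently of the system. Divide the mass $\nu(\{z_l\})$ between them so that the mean height is zero. Each again receives a rational fraction $\frac12+o(1)$.

We now have a probability distribution on a set $\mathcal D\subset\Lambda$ of $2m$ points. For large $N$ these points are at least $h/(3m)$ apart. Each mass is either $(\frac1{44}+o(1))r$ or bounded below by a positive constant, so all masses are at least $r/50$. Let $\zeta_0,\zeta_1,\dots$ be independent with this distribution, and let $P$ be the distribution of
\[
X=(X_1,X_2)=\sum_{k\ge0}r^k\zeta_k .
\]
This is the self-similar measure for the mappings $x\mapsto rx+\zeta$, $\zeta\in\mathcal D$. The similarity $\varphi(x)=x/\lambda+\frac12(1+\im)$ conjugates these to the mappings
\[
x\mapsto\frac{x+i(\zeta)}N,\qquad i(\zeta)=\frac{N\zeta}{\lambda}+\frac{N-1}2(1+\im).
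\]
Since $N$ is odd and $|\zeta|\le8$, we have $i(\zeta)\in\{0,\dots,N-1\}^2$. This defines $I$ and $p$. For large $N$ the squares $J_i$ are disjoint and $\card(I)=2m<N$. The vector $p$ is obtained from the coefficients in \eqref{system} by finitely many rational operations and comparisons.

For large $N$ we have $|X_1|\le8$ and $|X_2|\le h$. Also $E(X_1)=0$. Given the abscissas of all the $\zeta_k$, the conditional mean of $X_2$ is zero, and so $E(X_2\mid X_1)=0$. Thus Lemma~\ref{domination} applies to $P$.

Let us check $(iii)$. We have $\|X\|\le9$, and the sets $\varphi^{-1}(K_i)$ are at least $h/(3m)-18r$ apart, which exceeds $20\sqrt r$ for large $N$. Let $\nu_*$ have masses $\frac38,\frac14,\frac38$ at $-6,0,6$ on the horizontal axis. Then $V_2(\nu_*)=\frac{27}5$ and $V_3(\nu_*)=0$. The measure $\nu_0$ is turned into $\nu_*$ by moving a mass of at most $10^{-3}/8$ a distance of at most $3$, and the remaining mass a distance of at most $10^{-3}$. So $P$ and $\nu_*$ have a coupling with root mean square distance at most $\frac1{20}+h+o(1)<\frac14$. Lemma~\ref{coupling} gives $V_2(P)>4$ and $V_3(P)<\frac12$. Finally, $\nu_0$ has an atom of mass $\frac38$ and an atom of mass $\frac14-\frac{(q-1)\gd}{16}$. Each gives rise to four weights that are asymptotically equal. Hence two of the weights have ratio in $(1,2)$.

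\smallskip
\emph{Step 4: the potential of $X_1$.} Let $U$ and $\Delta$ be as in Lemma~\ref{domination}. Self-similarity gives $U(y)=E\,U_\nu(y-rX_1)$. So $U=W+o(1)$ uniformly, by \eqref{nu}. Let $x$ be a node and $|rt|\le\gd/4$. For large $N$ we have $|rX_1|\le\gd/12$. Then \eqref{nu}, \eqref{local} and $E(X_1)=0$ give
\[
U(x+rt)=T_x(x+rt)+r^2\Big(\sum_{j=1}^{22}A_{x,j}\big(U(\xi_j+t)-T_{\xi_j}(\xi_j+t)\big)-b_x\Big).
\]
Subtracting this from $U_0(x+rt)=T_x(x+rt)+r^2t^2/16$, we obtain the exact identity
\begin{equation}\label{renorm}
\Delta(x+rt)=r^2\Big(\sum_{j=1}^{22}A_{x,j}\,D_j(t)+b_x\Big)\qquad(|rt|\le\gd/4),
\end{equation}
where
\[
D_j(t)=T_{\xi_j}(\xi_j+t)+\tfrac1{16}t^2-U(\xi_j+t).
\]
By the equality case of \eqref{parabola}, $D_j(t)=\Delta(\xi_j+t)$ for $|t|\le1$.

We have $0\le t(\go)\le2q\gd$ and $t(d\go)=d\gd+rt(\go)$. So \eqref{renorm} says that the bounded functions $\go\mapsto\Delta(\xi_i+t(\go))$ satisfy the same equations \eqref{stochastic} as the functions $v_i$. The supremum over $i$ and $\go$ of the absolute difference is then at most $r^2$ times itself. Therefore
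\begin{equation}\label{oncantor}
\Delta(\xi_i+t(\go))=v_i(\go)\qquad(-1\le i\le22,\ \go\in\Omega).
\end{equation}

It remains to estimate $\Delta$ at all other points. Let $H=\bigcup_{d\in\Sigma}[d\gd-\gd/4,\,d\gd+\gd/4]$. Let $D_j^0$ be defined like $D_j$, with $W$ in place of $U$. This function does not depend on $N$. It is continuous and nonnegative, and it tends to infinity as $|t|\to\infty$. By \eqref{parabola}, it vanishes only if $\xi_j+t$ is a positive node or equals $9$.

Suppose that $D_j^0(t)=0$ for all $1\le j\le22$. The points $\xi_j+t$ are distinct and within $10^{-3}$ of each other, so all of them are positive nodes. The positive nodes are the numbers $3+(2lq+d)\gd$ with $d\in\Sigma$ and $l\in\{0,2,3,\dots,23\}$. The points $\xi_j+t$ must have the same $d$ and $22$ consecutive values of $l$. These values can only be $2,\dots,23$, and so $t=d\gd$.

It follows that $\sum_jD_j^0\ge c$ on $\R\setminus H$, for some $c>0$ independent of $N$. For large $N$ we have $A_{x,j}\ge\frac1{23}$, and $D_j=D_j^0+o(1)$ uniformly. So \eqref{renorm} gives, for every node $x$,
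\begin{equation}\label{escape}
\Delta(x+rt)\ge r^2\big(\tfrac c{23}-o(1)\big)>3r^3\qquad(t\notin H,\ |rt|\le\gd/4).
\end{equation}

We claim that for each $t\in H\setminus t(\Omega)$ there is $\go\in\Omega$ such that
\begin{equation}\label{offcantor}
\Delta(\xi_i+t)>v_i(\go)\qquad(-1\le i\le22).
\end{equation}
Each $t\in H$ can be written uniquely as $t=d\gd+rt'$ with $d\in\Sigma$ and $|rt'|\le\gd/4$. If all iterates of $t$ under $t\mapsto t'$ stay in $H$, then $t\in t(\Omega)$. So we can use induction on the number of steps needed to leave $H$. If $t'\notin H$, then \eqref{escape} gives \eqref{offcantor} for every $\go$. If $t'\in H$, let $\go'$ be the sequence that the induction hypothesis provides for $t'$. Then $D_j(t')=\Delta(\xi_j+t')>v_j(\go')$ for all $j$. Since the $A_{x,j}$ are positive, \eqref{renorm} and \eqref{stochastic} give \eqref{offcantor} with $\go=d\go'$. This proves the claim.

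On the part of $[-8,8]$ outside $\bigcup_i(\xi_i+H)$, the function $U_0-W$ has a positive lower bound. So $\Delta>0$ there for large $N$. For $|y|\ge8$ we have $\Delta(y)=U_0(y)-|y|\ge0$. We now fix an odd $N$ large enough for all of the above.

\smallskip
\emph{Step 5: conclusion.} Part $(i)$ follows from \eqref{gain} and \eqref{oncantor}. Suppose that $f_0\ge0$. Then all $v_i$ are nonnegative, so Step~4 shows that $\Delta\ge0$ on $\R$. It also shows that, for $|t|\le2$, we have $\Delta(-3+t)=0$ only if $t=t(\go)$ for some zero $\go$ of $f_0$. By Lemma~\ref{domination} and part $(i)$, every set $\ga$ of at most three points satisfies $G(P;\ga)\le27$, with equality exactly when $\ga=\gb(t(\go))$ and $f_0(\go)=0$. This proves $(ii)$.
\end{proof}

Next we show that admissible systems over one fixed alphabet can describe arbitrary computations. The argument is a version of the usual reduction to Post's correspondence problem.

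\begin{lemma}\label{machine}
There is $q\ge2$ with the following property. Given $N$ and a program $\pi$, one can compute the coefficients of two admissible systems, with first members $f_0$ and $\tilde f_0$, such that:

$(i)$ $f_0\ge0$, and there is a bijection from $\KK_\pi$ onto $\{\go:f_0(\go)=0\}$ which is computable and has a computable inverse;

$(ii)$ $\tilde f_0(000\cdots)=0$, and $\tilde f_0\ge0$ on $\Omega$ if and only if $\pi$ never prints a word.
\end{lemma}

\begin{proof}
Fix a one-tape Turing machine that acts as follows on input $\pi$. For $k=1,2,\dots$, it chooses a bit $b_k$, runs $\pi$ for $k$ steps, and halts if some word printed so far is a prefix of $b_1\cdots b_k$. The machine is deterministic except in one \emph{choice state}, from which it passes to one of two states without writing or moving. Its infinite computations correspond bijectively, through the chosen bits, to the elements of $\KK_\pi$. It has a halting computation if and only if $\pi$ prints a word.

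We simulate this machine with a queue. A \emph{rule} $d$ consists of states $s(d)$ and $s'(d)$, a letter $\ell(d)$, and a nonempty word $w(d)$. The rule applies when the current state is $s(d)$ and the queue begins with $\ell(d)$. It deletes that letter, appends $w(d)$ at the end of the queue, and changes the state to $s'(d)$.

Write a configuration of the Turing machine as a word $c_1\cdots c_m$, in which the scanned cell also carries the state of the machine. Outside this word the tape holds the blank symbol $\square$. The next content of cell $j$ is a function $\Phi(c_{j-1},c_j,c_{j+1})$, which has two possible values when $c_j$ carries the choice state. We store the configuration in the queue as $c_1\cdots c_m\#$, and start in the state $s_0=(\square,\square)$. In a state $(a,b)$ the rules are as follows, with one rule for each possible value of $\Phi$.
\begin{itemize}
\item On reading a letter that carries the halting state, append it and enter a state from which no rule starts. These are the \emph{halting rules}.
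\item On reading any other letter $c\ne\#$, append $\Phi(a,b,c)$ and enter the state $(b,c)$.
\item On reading $\#$, append $\Phi(a,b,\square)\,\Phi(b,\square,\square)\,\#$ and enter the state $s_0$.
\end{itemize}
One pass through the queue performs one step of the Turing machine. Add one more rule, starting from a new state that is never entered. Number the rules $0,\dots,q-1$, giving this last rule the number $0$. The rules do not depend on $\pi$.

Let $w_0$ be the initial queue for the input $\pi$. A \emph{run} is a sequence of rules that can be applied in turn starting from $(s_0,w_0)$. The infinite runs correspond bijectively to the elements of $\KK_\pi$, computably in both directions. Some run ends with a halting rule if and only if $\pi$ prints a word.

After a run $\go_1\cdots\go_{k-1}$, the queue is the word $w_0w(\go_1)\cdots w(\go_{k-1})$, which has length at least $k$, with its first $k-1$ letters deleted. By induction, for $\go\in\Omega$ the word $\go_1\cdots\go_k$ is a run if and only if, in each of the two pairs
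\begin{equation}\label{pairs}
\begin{aligned}
&\ell(\go_1)\ell(\go_2)\cdots\quad\text{and}\quad w_0w(\go_1)w(\go_2)\cdots,\\
&s(\go_1)s(\go_2)\cdots\quad\text{and}\quad s_0s'(\go_1)s'(\go_2)\cdots,
\end{aligned}
\end{equation}
the two sequences agree in their first $k$ places.

Identify the letters and states with distinct integers in $\{1,\dots,L\}$. Choose an integer $B$ such that $\varepsilon:=L/(B-1)$ lies in $(0,r^3/21]$. For a finite or infinite word $z$, put $[z]=\sum_kz_kB^{-k}\in[0,\varepsilon]$. Define functions on $\Omega$ by
\begin{align*}
Y_1(\go)&=[\ell(\go_1)\ell(\go_2)\cdots],&Z_1(\go)&=[w(\go_1)w(\go_2)\cdots],\\
Y_2(\go)&=[s(\go_1)s(\go_2)\cdots],&Z_2(\go)&=[s'(\go_1)s'(\go_2)\cdots],
\end{align*}
and
\[
\eta=\big(Y_1-[w_0]-B^{-|w_0|}Z_1\big)^2+\big(Y_2-[s_0]-B^{-1}Z_2\big)^2 .
\]
If two infinite words agree in their first $k$ places, their values differ by at most $\varepsilon B^{-k}$. Otherwise their values differ by at least $(1-\varepsilon)B^{-k}$. Applying this to \eqref{pairs}, we get
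\begin{equation}\label{test}
\eta(\go)<\tfrac14B^{-2k}\ \text{ if }\go_1\cdots\go_k\text{ is a run},\qquad\eta(\go)>\tfrac14B^{-2k}\ \text{ otherwise}.
\end{equation}
Let $R(\go)=\frac14B^{-2k}$ if $\go_k$ is the first halting rule in $\go$, and let $R(\go)=0$ if there is none.

Let $f_1,\dots,f_{11}$ be the functions $Y_l,Z_l,Y_l^2,Y_lZ_l,Z_l^2$, for $l=1,2$, together with $R$. Their values lie in $[0,\varepsilon]$. Each $f\in\{Y_1,Z_1,Y_2,Z_2,R\}$ satisfies $f(d\go)=\gamma_d+\gamma'_df(\go)$ with rational $\gamma_d,\gamma'_d\in[0,\varepsilon]$. Here we use that the words $w(d)$ are nonempty. Multiplying these relations, we see that $f_1,\dots,f_{11}$ satisfy \eqref{system} with $|m_{i,d,j}|\le\varepsilon$.

Each of $\eta$ and $\eta-R$ is a rational constant plus a combination of $f_1,\dots,f_{11}$, with rational coefficients whose absolute values have sum at most $21$. Both are bounded in absolute value by $\varepsilon$. So either of them completes $f_1,\dots,f_{11}$ to an admissible system.

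Take $f_0=\eta$. By \eqref{test}, its zeros are exactly the infinite runs, which proves $(i)$. Let $\tilde f_0(\go)=0$ if $\go_1=0$, and $\tilde f_0(\go)=\eta(\go)-R(\go)$ otherwise. This only replaces the coefficients for $d=0$ in the equation for $\eta-R$ by zeros, so the system is still admissible. By \eqref{test}, $\eta(\go)<R(\go)$ holds exactly when $\go$ begins with a run that ends with a halting rule. No run begins with the rule $0$, and $(ii)$ follows.
\end{proof}

Let $K^*$ be the carpet given by Proposition~\ref{realize} for the number $q$ of Lemma~\ref{machine}. Its basic squares are pairwise disjoint, and $\card(I)<N$. Let $\mathcal P$ be the set of all rational probability vectors on $I$ with $\min_ip_i\ge1/(50N)$.

\begin{theorem}\label{three}
The following hold on the carpet $K^*$.

$(i)$ From a program $\pi$ one can compute $p(\pi)\in\mathcal P$ such that, if $\KK_\pi\ne\emptyset$, there is a homeomorphism $b\mapsto\ga^b$ from $\KK_\pi$ onto $\CC_3(P_{p(\pi)})$. The set $\ga^b$ can be computed from $b$, and $b$ can be computed from any one of the three points of $\ga^b$.

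$(ii)$ There is a set $\ga^*$ of three rational points such that no algorithm decides, given $p\in\mathcal P$, whether $\ga^*$ is an optimal set of three-means for $P_p$.
\end{theorem}

Here $\CC_3$ carries the Hausdorff metric, and to compute from a point means to compute from arbitrarily good rational approximations of it.

\begin{proof}
Let $p(\pi)$ be the vector that Proposition~\ref{realize} assigns to the first system of Lemma~\ref{machine}, and let $b\mapsto\go^b$ be the bijection in that lemma. Similarities preserve optimality. So, by Proposition~\ref{realize}$(ii)$, the optimal sets of three-means are exactly the sets
\[
\ga^b=\varphi\big(\gb(t(\go^b))\big),\qquad b\in\KK_\pi.
\]
Since $N>2q$, the map $\go\mapsto t(\go)$ is injective, and each digit of $\go$ is determined by a sufficiently good approximation of $t(\go)$. For $t\in[0,1]$, the three points of $\varphi(\gb(t))$ lie in three disjoint segments, and each is a nonconstant rational affine function of $t$. This proves $(i)$.

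For $(ii)$, put $\ga^*=\varphi(\gb(0))$ and use the second system of Lemma~\ref{machine}. If $\pi$ never prints a word, then $\tilde f_0\ge0$ and $\tilde f_0(000\cdots)=0$, so $\ga^*$ is optimal by Proposition~\ref{realize}$(ii)$. Otherwise $\tilde f_0(\go)<0$ for some $\go$. Then Proposition~\ref{realize}$(i)$ gives $G(P;\gb(t(\go)))>27=G(P;\gb(0))$, so $\ga^*$ is not optimal. A decision algorithm would therefore contradict Note~\ref{kleene}.
\end{proof}

\section{Optimal sets of $n$-means for all large $n$}

Theorem~\ref{three} leaves open the possibility of a formula that fails for only finitely many $n$. In this section we exclude it, by showing that the optimal sets of three-means reappear inside every large optimal set.

\begin{prop}\label{copies}
Let $p$ be any of the vectors given by Proposition~\ref{realize}. There is $n_0$ such that, for $n\ge n_0$, every $\ga\in\CC_n(P_p)$ contains at least $n/n_0$ pairwise disjoint sets of the form $S_\gs(\gb)$, with $\gs\in I^*$ and $\gb\in\CC_3(P_p)$.
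\end{prop}

\begin{proof}
We apply $\varphi^{-1}$ and keep the names $K_\gs$ and $S_\gs$. Thus we work with the measure $P$ of Proposition~\ref{realize}, which satisfies part $(iii)$ of that proposition. Put $e_\gs=p_\gs r^{2|\gs|}$. The least distortion error of $k$ points for the restriction of $P$ to $K_\gs$ is $e_\gs V_k$.

Let $\ga\in\CC_n(P)$, and let
\[
\Gamma=\sup_{a\in\R^2}\big(V(P;\ga)-V(P;\ga\cup\{a\})\big).
\]
Then $0<\Gamma\le V_n$. When several points are added to $\ga$, the decrease of the integrand at each $x$ is the largest of the separate decreases. So adding $k$ points lowers the distortion error by at most $k\Gamma$. Adding the image under $S_\gs$ of an optimal set of $k$-means, we get
\begin{equation}\label{add}
\int_{K_\gs}\dist(x,\ga)^2\,dP\le e_\gs V_k+k\Gamma\qquad(\gs\in I^*,\ k\ge1).
\end{equation}

Suppose that $e_\gs\ge\Gamma$. We first show that no Voronoi region of $\ga$ meets both $K_\gs$ and $K\setminus K_\gs$. Let $\gt$ be a proper prefix of $\gs$, so that $\Gamma\le e_\gt r^2$. For $i\in I$, apply \eqref{add} to $\gt i$ with $k=1$. Since $V_1\le81$ and $p_i\ge r/50$,
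\[
\dist(K_{\gt i},\ga)^2\le\frac{e_{\gt i}V_1+e_\gt r^2}{p_{\gt i}}\le(81r^2+50r)\,r^{2|\gt|}\le64\,r^{2|\gt|+1}.
\]
The diameter of $K_{\gt i}$ is at most $18r^{|\gt|+1}$, and $r<\frac1{400}$. Hence every point of $K_\gt$ is within $9\sqrt r\,r^{|\gt|}$ of $\ga$.

Now let $x\in K_\gs$ and $y\in K\setminus K_\gs$, and let $\gt$ be the longest prefix of $\gs$ with $y\in K_\gt$. Then $x$ and $y$ lie in different sets $K_{\gt i}$, so $\|x-y\|>20\sqrt r\,r^{|\gt|}$. They therefore cannot have a common nearest point in $\ga$, as we wanted to show.

Let $\ga_\gs$ be the set of points of $\ga$ whose regions meet $K_\gs$, and put $n_\gs=\card(\ga_\gs)$. By what we have just proved, replacing $\ga_\gs$ by other points cannot increase the error outside $K_\gs$. Since $\ga$ is optimal, $S_\gs^{-1}(\ga_\gs)\in\CC_{n_\gs}(P)$, and the error on $K_\gs$ is $e_\gs V_{n_\gs}$. By \eqref{add} with $k=3$, we have $V_{n_\gs}\le V_3+3<V_2$. Thus $n_\gs\ge3$.

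Next, replace $\ga_\gs$ by the image under $S_\gs$ of an optimal set of $(n_\gs-1)$-means, and add an arbitrary point $a$. The new set has at most $n$ points. Estimating its error separately on $K\setminus K_\gs$ and on $K_\gs$, we find that $V(P;\ga)\le V(P;\ga\cup\{a\})+e_\gs V_{n_\gs-1}$. Hence
\begin{equation}\label{remove}
\Gamma\le e_\gs V_{n_\gs-1}.
\end{equation}
If $\Gamma\le e_\gs\le2\Gamma$, this gives $V_{n_\gs-1}\ge\frac12>V_3$, and so $n_\gs=3$. In that case $\ga_\gs=S_\gs(\gb)$ for some $\gb\in\CC_3(P)$.

It remains to find many such words. Choose $i,j\in I$ with $1<e_i/e_j<2$. The numbers $e_i^le_j^{k-l}$, $0\le l\le k$, run from $e_j^k$ to $e_i^k$ with consecutive ratios less than $2$. For large $k$ we have $e_i^{k+1}\ge e_j^k$, so consecutive intervals $[e_j^k,e_i^k]$ overlap. Thus there is $\theta\in(0,1)$ such that, for each $0<s\le\theta$, some word $\gs$ satisfies $s\le e_\gs\le2s$.

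Let $e_*=\min_{i\in I}e_i$, choose $n_0$ with $V_{n_0}\le\theta e_*$, and let $n\ge n_0$. Then $\Gamma/(\theta e_*)\le1$. Let $\mathcal W$ be the set of all words $\gt$ that satisfy $e_\gt<\Gamma/(\theta e_*)$ and have no proper prefix with this property. The sets $K_\gt$, $\gt\in\mathcal W$, partition $K$, and $e_\gt\ge\Gamma/\theta>\Gamma$ for each $\gt\in\mathcal W$. By \eqref{remove}, $V_{n_\gt-1}>\theta e_*$, so $n_\gt\le n_0$. Every Voronoi region meets $K$, and therefore
\[
n=\sum_{\gt\in\mathcal W}n_\gt\le n_0\card(\mathcal W).
\]
Since $\Gamma/e_\gt\le\theta$, each $\gt\in\mathcal W$ has an extension $\gs$ with $\Gamma\le e_\gs\le2\Gamma$. The corresponding sets $\ga_\gs$ are pairwise disjoint, and the proof is complete.
\end{proof}

\begin{theorem}\label{large}
On the carpet $K^*$ there are a vector $p\in\mathcal P$ and an integer $n_0$ with the following properties. No point of any optimal set of three-means for $P_p$ is computable. For $n\ge n_0$, every optimal set of $n$-means for $P_p$ contains at least $3n/n_0$ noncomputable points.
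\end{theorem}

\begin{proof}
By Note~\ref{kleene}, there is $\pi$ such that $\KK_\pi$ is nonempty and has no computable element. Take $p=p(\pi)$. The first assertion follows from Theorem~\ref{three}$(i)$. The mappings $S_\gs$ are invertible and have rational coefficients, so they send noncomputable points to noncomputable points. The second assertion now follows from Proposition~\ref{copies}.
\end{proof}

\section{Optimal sets of $n$-means for all $n$ when the weights exceed $1/N$}

In this section the carpet is arbitrary, and its basic squares may touch. The proof transfers a small amount of mass from one Voronoi region to another, as in Hartigan's method for clustering finite data \cite{Ha}.

\begin{theorem}\label{tame}
Suppose that $p_*:=\min_ip_i>1/N$. Let $n\ge2$, and let $k$ be so large that
\begin{equation}\label{depth}
(Np_*)^{2k}\big(V_{n-1}(P_p)-V_n(P_p)\big)>128\,n^2 .
\end{equation}
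Then, for every $\ga\in\CC_n(P_p)$, each basic square of level $k$ meets only one Voronoi region of $\ga$. In particular, $\CC_n(P_p)$ is finite.

If in addition $p$ is rational, then all points of all optimal sets are rational, and there is an algorithm that lists $\CC_n(P_p)$, given $N$, $I$, $p$ and $n$. This applies to the uniform distribution whenever $\card(I)<N$, and so to the uniform distribution on $K^*$.
\end{theorem}

\begin{proof}
Write $P=P_p$. By Proposition~\ref{basic}, inequality \eqref{depth} holds for all large $k$. Let $\ga\in\CC_n(P)$, and let $a\ne b$ be points of $\ga$. Since $a$ is the centroid of its region, deleting $a$ and assigning its region to $b$ costs $P(M(a|\ga))\|a-b\|^2$. Hence
\begin{equation}\label{apart}
\|a-b\|^2\ge V_{n-1}-V_n .
\end{equation}

Let $|\gs|=k$. Choose $a\in\ga$ such that $A=J_\gs\cap M(a|\ga)$ has mass $m\ge p_*^k/n$. Suppose that $J_\gs$ meets $M(b|\ga)$ for some $b\ne a$. The affine function $\|x-b\|^2-\|x-a\|^2$ is then nonpositive somewhere in $J_\gs$, and its gradient has norm $2\|a-b\|$. So assigning $A$ to $b$ instead of $a$ costs at most $2\sqrt2\,m\,r^k\|a-b\|$.

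Let $z$ be the centroid of $P$ on $A$. It lies in $M(a|\ga)$, so $\|z-b\|\ge\frac12\|a-b\|$. Now move $b$ by the vector $v=m(z-b)$. This changes the error on $M(b|\ga)\cup A$ by
\[
-2m\langle z-b,v\rangle+P\big(M(b|\ga)\cup A\big)\|v\|^2\le-m^2\|z-b\|^2\le-\tfrac14m^2\|a-b\|^2 .
\]
Since $\ga$ is optimal, the total change is nonnegative. Thus $m\|a-b\|\le8\sqrt2\,r^k$. Together with \eqref{apart}, this contradicts \eqref{depth}, and the first assertion follows.

Let $\bar x$ be the mean of $P$. For a partition of $I^k$ into $n$ nonempty classes $C$, define the centroids and the cost by
\[
a_C=\frac{\sum_{\gs\in C}p_\gs S_\gs(\bar x)}{\sum_{\gs\in C}p_\gs},\qquad\sum_C\sum_{\gs\in C}p_\gs\big(r^{2k}V_1+\|S_\gs(\bar x)-a_C\|^2\big).
\]
The cost is at least the distortion error of the set of centroids, and hence at least $V_n$. By the first assertion, every optimal set is the set of centroids of a partition with cost $V_n$. So the optimal sets are exactly the sets of centroids of the partitions of least cost.

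If $p$ is rational, then so are
\[
\bar x=\frac1{N-1}\sum_{i\in I}p_i\,i\quad\text{and}\quad V_1=\frac1{N^2-1}\sum_{i\in I}p_i\|i-(N-1)\bar x\|^2,
\]
and hence all the centroids and costs. By Lemma~\ref{coupling}, one can compute a positive lower bound for $V_{n-1}-V_n$, and so an integer $k$ satisfying \eqref{depth}. What remains is a finite search.
\end{proof}

\section{Some consequences and observations}

The numbers $\card(\CC_n)$ are tabulated in \cite{R2} for the distribution studied there. In general they cannot be computed, even for $n=3$.

\begin{cor}
On the carpet $K^*$, as $p$ ranges over $\mathcal P$, the cardinality of $\CC_3(P_p)$ takes every positive integer value, as well as the values $\aleph_0$ and $2^{\aleph_0}$. No algorithm decides, given $p\in\mathcal P$, whether the optimal set of three-means for $P_p$ is unique.
\end{cor}

\begin{proof}
There are effectively closed sets of all these cardinalities, so Theorem~\ref{three}$(i)$ gives the first assertion. Given a Turing machine, let $\pi$ print all nonconstant binary words, and also print the word $1$ if the machine halts. Then $\KK_\pi$ has one element if the machine halts, and two otherwise.
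\end{proof}

\begin{remark}
For the distribution in Theorem~\ref{large}, we have $V_3=V_1-\frac{27}{625}$, because $\varphi$ has ratio $\frac1{25}$. So $V_3$ is rational. All the errors $V_n$ are computable by Lemma~\ref{coupling}, and one can compute sets whose distortion errors are arbitrarily close to $V_n$. The obstruction concerns the positions of the optimal points. Since algebraic numbers are computable, each of the noncomputable points has a transcendental coordinate.
\end{remark}

\begin{remark}
The distribution of $X_1$ in Proposition~\ref{realize} is a self-similar measure on the line with equal ratios and rational data, whose pieces overlap. For sets on the horizontal axis, $G$ depends only on this distribution. So Theorem~\ref{three} also holds for one fixed system of overlapping similarity mappings of the line.
\end{remark}

\begin{remark}
We have not used the results of \cite{R2}, and the induction formula stated there needs a correction. It gives $V_8=\frac{31}{2592}$. For that distribution $V_1=\frac7{32}$, and \cite{R2} exhibits a three-point set with distortion error $\frac5{96}$. Put one point at the centroid of each lower basic square, and a copy of this three-point set in each upper one. These eight points have distortion error at most
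\[
2\cdot\tfrac1{72}\cdot\tfrac7{32}+2\cdot\tfrac1{24}\cdot\tfrac5{96}=\tfrac{27}{2592}.
\]
\end{remark}

We end with two questions that our method does not answer.

\begin{remark}
The construction needs the interval of optimal sets in Lemma~\ref{reference}, which uses three points. We do not know whether there is a self-similar distribution with rational data that has no computable optimal set of two-means. We also do not know whether, for the uniform distribution on a carpet with $\card(I)\ge N$, there is always a computable optimal set of $n$-means for every $n$.
\end{remark}

\end{document}
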